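# Motion inside the tube under joint input and output constraints: exact gain thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Furtat, Gushchin and Nguyen (arXiv:2112.14123) merge the constraints on the input and output of a linear plant into one scalar variable and keep this variable in a tube. We ask what the plant does inside the tube. For a single-input plant stabilized by an inner loop, the answer is governed by its peak gain. Up to an explicit threshold $\gamma_*\ge1$, and without disturbances, convergence of the merged variable forces convergence of the state under every continuous input. Arbitrarily little above $\gamma_*$ there are minimum-phase plants, of high order, that reproduce any prescribed smooth dissipative dynamics to any accuracy, in slow time and on a trapping set. This persists for every control that keeps the merged variable in a thin enough tube. For time-varying tubes and inputs in a given nonnegative interval, a second explicit threshold guarantees that the merged variable determines the motion asymptotically. It is exact when the interval is at least as long as the regularization parameter.

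*Keywords:* input and output constraints, zero dynamics, peak gain, convergence, chaos.

## 1. Introduction

The method of [1], which develops [2], handles more constraints than there are inputs. Its first change of coordinates replaces the output and the input by a single variable $\xi$, a weighted sum of squares. The controller is then designed to hold $\xi$ between two given curves.

Two matters are left open in [1]:

1) the analysis ends with boundedness of the signals, so it is not known whether they settle when $\xi$ does;

2) when the tube moves, it is not known whether the course of $\xi$ determines the course of the plant.

The first matter concerns zero dynamics. Funnel control usually assumes a stability property of the internal dynamics [3]. Here these dynamics are created by the designer, and they are nonlinear and not globally Lipschitz although the plant is linear. Output constraints are also merged into one funnel in [4], for fully actuated plants, and the feasibility of joint input and output constraints is studied in [5]. These works concern satisfaction of the constraints. We know of no study of the motion left free by the variable of [1].

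The second matter is separate from the first, since convergence under constant signals does not imply regular behaviour under periodic ones [6].

For single-input linear plants with a stabilizing inner loop, we obtain:

1) a bound on the oscillation of the input in terms of the tube width and the disturbance, when the peak gain is below one;

2) the exact bound on the peak gain under which, without disturbances, convergence of $\xi$ always implies convergence of the state;

3) an approximate realization of arbitrary dissipative dynamics by plants whose gain exceeds this bound by as little as desired;

4) a threshold for moving tubes and nonnegative inputs, exact if the input range is not too short.

The first two results compare upper and lower limits, as is customary for delay equations and monotone systems [7, 8]. Here the impulse response may be vector-valued and change sign. The third result is a realization theorem. In [9, 10] a vector field or normal form is realized by choosing the nonlinearity, and in [11, 12] by using many nonlinear units. From these works we borrow reduction to critical modes, approximation by ridge functions and separation of time scales. In our problem there is one nonlinearity, it is a fixed circular arc, and the linear part must stay arbitrarily close in gain to a class in which all motions converge.

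Section 2 states the problem and Section 3 gives the basic estimate. Sections 4 and 5 treat the two sides of the first threshold. Section 6 treats moving tubes.

Notation: $|\cdot|$ is the Euclidean norm; $*$ is convolution on $[0,\infty)$; $\operatorname{osc}v=\limsup v-\liminf v$ as $t\to\infty$. A scalar transfer function $W$ is *strictly minimum-phase* if it has no zeros in $\operatorname{Re}s\ge0$ and $sW(s)$ has a finite positive limit at infinity.

## 2. Problem statement

In [1] the control is $u_1+u_2$, where $u_1$ is a stabilizing linear feedback. The merged variable is $x^{\rm T}\bar P_1x+p_3(|u_2|+\delta)^2$ under state feedback and $\bar p_1y^2+p_3(|u_2|+\delta)^2$ under output feedback. Close the inner loop, put $u=\sqrt{p_3}\,u_2$, and absorb the weights into $y$ and $\delta$. Both cases become

$$
\dot x=Ax+Bu+Df,\qquad y=Cx,\qquad \xi=|y|^2+(|u|+\delta)^2. \tag{1}
$$

Here $x\in\mathbb R^n$, $u\in\mathbb R$, the matrix $A$ is Hurwitz, $\delta\ge0$, and $f$ is bounded and measurable. The output may have any dimension.

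A *motion* is a solution of (1) on $[0,\infty)$ with bounded continuous $u$. No control law is fixed, so the results apply to any law that generates such an input. For $f=0$, motions with $\xi\equiv g$ and $u>0$ satisfy

$$
\dot x=Ax+B\psi(Cx),\qquad \psi(y)=\sqrt{g-|y|^2}-\delta. \tag{2}
$$

Let $w(t)=Ce^{At}B$, with transfer function $W(s)$. The *peak gain* is

$$
\gamma=\max_{|e|=1}\int_0^\infty|e^{\rm T}w(t)|\,dt .
$$

For every bounded $v$,

$$
\limsup|w*v|\le\gamma\limsup|v|. \tag{3}
$$

The problem is to find the values of $\gamma$ for which the behaviour of $\xi$ determines that of $x$ and $u$.

## 3. Solution method

Denote the lower and upper limits of $|u|$ by $\underline u,\overline u$, and those of $|y|$ by $\underline y,\overline y$. Put $d=\limsup|(Ce^{At}D)*f|$.

**Theorem 1.** *Every motion of (1) satisfies*

$$
(1-\gamma^2)\operatorname{osc}u^2+2\delta\operatorname{osc}|u|\le\operatorname{osc}\xi+d\,(4\gamma\overline u+d). \tag{4}
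$$

**Proof.** We first show that

$$
\overline y\le\gamma\overline u+d,\qquad \overline y-\underline y\le\gamma(\overline u-\underline u)+2d. \tag{5}
$$

The first inequality follows from (3). If $\underline u=0$, it implies the second. If $\underline u>0$, then $u$ eventually keeps its sign, so $u=\pm(\overline u+\underline u)/2+v$ with $\limsup|v|=(\overline u-\underline u)/2$. By (3), $y$ is asymptotically within $\gamma(\overline u-\underline u)/2+d$ of a constant vector. This gives the second inequality.

For $E\ge0$, the function $r^2-\max(r-E,0)^2$ is nondecreasing in $r\ge0$. Hence (5) yields

$$
\overline y^{\,2}-\underline y^2\le(\gamma\overline u+d)^2-\max(\gamma\underline u-d,0)^2\le\gamma^2(\overline u^{\,2}-\underline u^2)+d(4\gamma\overline u+d).
$$

Substitute this into $(\overline u+\delta)^2-(\underline u+\delta)^2\le\operatorname{osc}\xi+\overline y^{\,2}-\underline y^2$. ∎

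In a tube $\underline g(t)<\xi<\overline g(t)$ with convergent boundaries, $\operatorname{osc}\xi$ is at most the limiting width.

**Remark 1.** The standard invariant-ellipsoid bound [13] gives $\gamma^2\le\tau/\beta$ whenever $\beta>0$ and

$$
H\ge C^{\rm T}C,\qquad\begin{bmatrix}A^{\rm T}H+HA+\beta H&HB\\B^{\rm T}H&-\tau\end{bmatrix}\le0 .
$$

Thus $\gamma<1$ is ensured by adding the single condition $\tau_4<\beta p_3$ to the matrix inequalities of [1].

**Example 1.** In Example 2 of [1], the impulse responses from $u_2$ to $x_1,x_2,u_1$ are $te^{-t}$, $(1-t)e^{-t}$ and $(2t-4)e^{-t}$. With the weights used there,

$$
0.49<|W(0)|^2\le\gamma^2\le\frac{0.1(1+4e^{-2})+0.11(2+4e^{-2})^2}{1.1}<0.79 .
$$

So $\operatorname{osc}u^2\le5\operatorname{osc}\xi$ when $f=0$. The usual small-gain test does not cover this plant. For $\delta=0$, the sector constant of $\psi$ about the equilibrium is $|W(0)|+\sqrt{1+|W(0)|^2}>1.9$, and its product with $|W(0)|$ already exceeds one.

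## 4. Convergence up to the threshold

Let $g>\delta^2$. Define $\theta\in(0,\pi/4]$ and $\gamma_*$ by

$$
\frac{\cos2\theta}{\cos\theta}=\frac{\delta}{\sqrt g},\qquad\gamma_*=\cot\theta. \tag{6}
$$

The left side decreases from $1$ to $0$, so $\theta$ is unique. We have $\gamma_*\ge1$, with equality for $\delta=0$. The numbers $y_*=\sqrt g\sin\theta$ and $u_*=\sqrt g\cos\theta-\delta$ are positive and satisfy

$$
y_*=\gamma_*u_*,\qquad\psi(y_*)=u_*,\qquad\psi'(y_*)=-1/\gamma_*. \tag{7}
$$

**Theorem 2.** *Let $f=0$, $g>\delta^2$ and $\gamma\le\gamma_*$. Then $x$ and $u$ converge along every motion with $\xi(t)\to g$.*

**Proof.** Suppose that $\underline u<\overline u$. Since $\xi\to g$, there are angles $0\le\theta_1<\theta_2\le\pi/2$ such that

$$
(\underline y,\overline u+\delta)=\sqrt g\,(\sin\theta_1,\cos\theta_1),\qquad(\overline y,\underline u+\delta)=\sqrt g\,(\sin\theta_2,\cos\theta_2).
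$$

The second inequality in (5) gives $\cot\frac{\theta_1+\theta_2}2\le\cot\theta$. Hence $\theta_1+\theta_2\ge2\theta$.

If $\theta_1\ge\theta$, then $\overline y\ge y_*=\gamma_*u_*\ge\gamma_*\overline u$. Otherwise $\theta_1=\theta-\alpha$ with $\alpha>0$, and $\theta_2\ge\theta+\alpha$. Then (7) gives

$$
\frac{\overline y-\gamma_*\overline u}{\sqrt g}\ge\sin(\theta+\alpha)-\sin\theta-\cot\theta\,[\cos(\theta-\alpha)-\cos\theta]=\frac{(1-\cos\alpha)\cos2\theta}{\sin\theta}\ge0 .
$$

In both cases $\overline y\ge\gamma\overline u$.

Now choose $t_j\to\infty$ with $y(t_j)\to\overline y e$, where $|e|=1$. Then $|u(t_j)|\to\underline u$. The function $y$ is Lipschitz and $(|u|+\delta)^2=g-|y|^2+o(1)$. So there are $\tau>0$ and $u'<\overline u$ such that $|u|\le u'$ on $[t_j-\tau,t_j]$ for large $j$. Consequently

$$
\overline y\le\overline u\int_0^\infty|e^{\rm T}w|\,dt-(\overline u-u')\int_0^\tau|e^{\rm T}w|\,dt .
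$$

The analytic function $e^{\rm T}w$ is not identically zero, because $\overline y>0$. Hence the last integral is positive and $\overline y<\gamma\overline u$, a contradiction.

Thus $|u|$ converges. By continuity $u$ converges, and so does $x$, since $A$ is Hurwitz. ∎

## 5. Arbitrary dynamics above the threshold

Let $Q\subset(0,\infty)^l$ be a compact domain with smooth boundary. Let $F$ be a smooth vector field on $Q$ that is *dissipative*, meaning that it points strictly inward on $\partial Q$. Every smooth flow on a closed manifold extends to such a field on a tubular neighbourhood.

**Theorem 3.** *Let $g>\delta^2$, $\Gamma>\gamma_*$ and $\eta>0$. There exist a strictly minimum-phase plant (1) with scalar output and $\gamma<\Gamma$, a compact set $X\subset\mathbb R^n$ with nonempty interior, a smooth map $\rho:X\to Q$ with a continuous right inverse, and numbers $c_1,\Delta>0$ with the following property.*

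*Let $x(0)\in X$ and $|Df|\le\Delta$, and let $\xi(t)$ be any continuous function with $|\xi-g|\le\Delta$. Then exactly one motion has these data and $u(0)>0$. It stays in $X$, and for almost all $t\ge0$*

$$
\Big|\frac d{dt}\rho(x(t))-c_1F(\rho(x(t)))\Big|\le c_1\eta. \tag{8}
$$

The components of $\rho$ will be the normalized squared amplitudes of $l$ small oscillations present in $y$.

**Proof.** By (7) and the strict concavity of the circular arc,

$$
\gamma_*[\psi(y_*+\tilde y)-u_*]=-\tilde y+\varphi(\tilde y),\qquad\varphi(\tilde y)=q_2\tilde y^2+q_3\tilde y^3+O(\tilde y^4),\quad q_2\ne0. \tag{9}
$$

Put $\Theta_0=q_3+q_2^2$. Decrease $\eta$ so that on $\partial Q$ every vector within $\eta$ of $F$ points strictly inward.

Steps 1 and 2 build a cubic system that follows $F$. Steps 3 and 4 realize it as the amplitude equation of (2) for a plant close to a pure delay.

*Step 1. The cubic system.* The functions $(1+\alpha^{\rm T}\rho)^{-2}$, $\alpha\in[0,\infty)^l$, span a dense subspace of $C(Q)$. Indeed, their closed span contains their $\alpha$-derivatives at $0$, which are nonzero multiples of all monomials. So we can choose functions $\ell_k(\rho)=1+\sum_j\alpha_{kj}\rho_j$ with $\alpha_{kj}\ge0$, $k=1,\dots,K$, and real numbers $F_{jk}$ such that

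$$
\hat F_j(\rho)=\rho_j\sum_kF_{jk}\,\ell_k(\rho)^{-2}
$$

satisfies $|\hat F-F|<\eta/3$ on $Q$.

Let $\Omega$ consist of the odd numbers

$$
\omega_j=13^j\quad(1\le j\le l),\qquad\nu_k=13^{l+k},\quad3\nu_k\quad(1\le k\le K).
$$

There is no nontrivial linear relation among distinct powers of $13$ with integer coefficients of modulus at most $12$. Therefore four elements of $\pm\Omega$ sum to zero only if they form two opposite pairs or are, up to order, $\pm(\nu_k,\nu_k,\nu_k,-3\nu_k)$.

Fix $\kappa>0$, to be chosen in Step 3. For an odd real function $\beta$ on the even integers, put

$$
L_{\omega,\omega}=\beta(2\omega),\qquad L_{\omega,\omega'}=2\beta(\omega+\omega')+2\beta(\omega-\omega')\quad(\omega\ne\omega').
$$

Let $\beta$ vanish outside the distinct points $\pm2\nu_k$ and $\pm3\nu_k\pm\omega_j$. Determine it at these points by

$$
\beta(2\nu_k)=\kappa,\qquad L_{3\nu_k,\omega_j}=\kappa\alpha_{kj},\qquad L_{\omega_j,3\nu_k}=-\frac{\kappa F_{jk}}{2\omega_j}.
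$$

The last two equations prescribe the sum and the difference of $\beta(3\nu_k+\omega_j)$ and $\beta(3\nu_k-\omega_j)$. Thus $\beta$ exists and is proportional to $\kappa$.

For small $\mu>0$ set $\lambda_{\omega_j}=0$, $\lambda_{\nu_k}=\kappa\nu_k\mu^2$ and $\lambda_{3\nu_k}=-3\kappa\nu_k$. On $\mathbb C^\Omega$, with the convention $z_{-\omega}=\bar z_\omega$, consider

$$
\dot z_\omega=V_\omega(z):=\lambda_\omega z_\omega+i\omega\sum_{a+b+c=\omega}[\Theta_0+i\beta(b+c)]\,z_az_bz_c. \tag{10}
$$

The sum is over ordered triples in $\pm\Omega$. Let $I=\sum_{\omega\in\Omega}|z_\omega|^2$. The list of vanishing sums above gives

$$
V_\omega=\Big[\lambda_\omega+i\omega\Theta_0(6I-3|z_\omega|^2)-\omega\sum_{\omega'\in\Omega}L_{\omega,\omega'}|z_{\omega'}|^2\Big]z_\omega+R_\omega, \tag{11}
$$

where

$$
R_{\omega_j}=0,\qquad R_{\nu_k}=i\nu_k(3\Theta_0+i\kappa)z_{3\nu_k}\bar z_{\nu_k}^2,\qquad R_{3\nu_k}=3i\nu_k(\Theta_0+i\kappa)z_{\nu_k}^3 .
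$$

*Step 2. A trapping set for (10).* Put

$$
\rho_j=|z_{\omega_j}|^2,\qquad P_k=|z_{\nu_k}|^2/\mu^2,\qquad Y_k=z_{3\nu_k}/z_{\nu_k}^3,\qquad Y_*=i(\Theta_0+i\kappa)/\kappa\ne0,
$$

and define

$$
Z=\{z:\ \rho\in Q,\ \ |P_k-1|\le\mu,\ \ |Y_k-Y_*/\ell_k(\rho)|\le\mu\ \text{ for all }k\}.
$$

This set is compact, has nonempty interior, and is preserved by the rotations $z_\omega\mapsto e^{i\omega t}z_\omega$. A continuous right inverse of $\rho:Z\to Q$ is given by $z_{\omega_j}=\sqrt{\rho_j}$, $z_{\nu_k}=\mu$, $z_{3\nu_k}=\mu^3Y_*/\ell_k(\rho)$.

On $Z$, as $\mu\to0$, formula (11) gives

$$
\begin{aligned}
\dot\rho_j&=\kappa\rho_j\sum_kF_{jk}|z_{3\nu_k}|^2=c_0[\hat F_j(\rho)+O(\mu)],\qquad c_0=\kappa\mu^6|Y_*|^2,\\
\dot P_k&=2\kappa\nu_k\mu^2P_k(1-P_k)+O(\mu^4),\\
\dot Y_k&=3\kappa\nu_k[Y_*-\ell_k(\rho)Y_k]+O(\mu^2).
\end{aligned}
$$

In the last line the terms containing $I$ cancel, because in (11) they are proportional to $\omega$.

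On the faces $|P_k-1|=\mu$, the restoring term has order $\mu^3$ and the error is $O(\mu^4)$. On the faces $|Y_k-Y_*/\ell_k|=\mu$, the restoring term has order $\mu$ and the error is $O(\mu^2)$. So for small $\mu$ the field $V$ points strictly inward on every face of $Z$, and $|\dot\rho-c_0F(\rho)|<2c_0\eta/3$.

Fix such a $\mu$. By compactness there is $\Delta_0>0$ with the following property.

**(T)** An absolutely continuous curve that starts in $Z$, and satisfies $|\dot z-V(z)|\le\Delta_0$ while near $Z$, stays in $Z$ and satisfies $|\dot\rho-c_0F(\rho)|\le c_0\eta$.

*Step 3. The transfer function.* For a stable proper rational function with complex coefficients, let $\|\cdot\|$ be the modulus of its value at infinity plus the $L^1$ norm of the remaining impulse response. This norm is submultiplicative and bounds the modulus in $\operatorname{Re}s\ge0$. It is unchanged by $s\mapsto(s-i\omega)/h$ for real $\omega$ and $h>0$.

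Start from

$$
G^0(s)=\frac{(1+s/N^2)^{N-1}}{(1+\pi s/N)^N},\qquad S^0=1+G^0 .
$$

The function $G^0$ is a product of first-order factors with nonnegative impulse responses, so $\|G^0\|=G^0(0)=1$. Also $|G^0(s)|<1$ for $\operatorname{Re}s\ge0$, $s\ne0$, so $S^0$ has no zeros in the closed right half-plane. As $N\to\infty$, $G^0(i\omega)\to e^{-i\pi\omega}$. Hence $S^0(i\omega)$ tends to $0$ at odd integers and to $2$ at even ones.

Let $\Omega_2$ be the set of positive sums of two elements of $\pm\Omega$. These sums are even. We attach a factor $E_\omega$ to each frequency in $J=\pm(\Omega\cup\Omega_2)$.

For $\omega\in\Omega$, choose $b_\omega>0$ and $|\vartheta_\omega|\le\pi/3$ such that $b_\omega e^{3i\vartheta_\omega}=i/(\omega S^0(i\omega))$, and put

$$
E_\omega(\zeta)=\frac{b_\omega\zeta\,(b_\omega\zeta+e^{i\vartheta_\omega})^3}{(b_\omega\zeta+1)^4}.
$$

Each of its four first-order factors has norm at most $2$, so $\|E_\omega-1\|\le17$.

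For $\omega\in\Omega_2$, put

$$
t_\omega=\frac12+\frac{i\beta(\omega)}{2q_2^2},\qquad a_\omega=\frac1{(1-t_\omega)S^0(i\omega)},\qquad E_\omega(\zeta)=\frac{\zeta+a_\omega}{\zeta+1}.
$$

Here $\|E_\omega-1\|=|a_\omega-1|\to0$ as $N\to\infty$ and $\kappa\to0$. Define $E_{-\omega}$ by conjugating the coefficients of $E_\omega$.

The set $J$ does not depend on $N$ or $\kappa$. So we can fix $N$ large and $\kappa$ small such that $\operatorname{Re}a_\omega>0$ on $\Omega_2$, $|G^0(i\omega)|>1/2$ on $J$, and

$$
\sum_{\omega\in J}|S^0(i\omega)|\,\|E_\omega-1\|<\min\{1/2,\ \Gamma/\gamma_*-1\}. \tag{12}
$$

This choice does not involve $\mu$, and it is the $\kappa$ used in Steps 1 and 2.

For small $h>0$ define the real rational functions

$$
\Pi_h(s)=\prod_{\omega\in J}E_\omega\Big(\frac{s-i\omega}h\Big),\qquad S_h=S^0\,\Pi_h\,\frac{s+1/\Pi_h(0)}{s+1},\qquad G_h=S_h-1,\qquad T_h=1-\frac1{S_h}.
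$$

We have $\Pi_h(0)=1+O(h)$. The function $G_h$ is stable and strictly proper, with $G_h(0)=1$ and $T_h(0)=1/2$. We need three further properties.

(a) *$\|G_h\|<\Gamma/\gamma_*$ for small $h$.* Write $e_\omega(s)=E_\omega((s-i\omega)/h)-1$. Then $\|e_\omega\|$ is independent of $h$, and $\|(s-i\omega)e_\omega\|=O(h)$. Since $(S^0-S^0(i\omega))/(s-i\omega)$ is stable and proper, $\|(S^0-S^0(i\omega))e_\omega\|=O(h)$. The identity

$$
i(\omega'-\omega)e_\omega e_{\omega'}=[(s-i\omega)e_\omega]\,e_{\omega'}-e_\omega\,[(s-i\omega')e_{\omega'}]
$$

gives $\|e_\omega e_{\omega'}\|=O(h)$ for $\omega\ne\omega'$. Expanding the product, we get $G_h-G^0=\sum_JS^0(i\omega)e_\omega+O(h)$ in norm. Now (12) gives (a), and also $\|G_h-G^0\|<1/2$.

(b) *$G_h$ is strictly minimum-phase for small $h$.* Work in $\operatorname{Re}s\ge0$. In fixed small discs about the points $i\omega$, $\omega\in J$, we have $|G^0|>1/2>|G_h-G^0|$. Outside these discs, $|G_h-G^0|\le\mathrm{const}\cdot h/(1+|s|)$, while $(1+|s|)|G^0(s)|$ is bounded away from zero. So $G_h$ has no zeros there, and $sG_h(s)$ has a positive limit.

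(c) *The poles of $T_h$ in $\operatorname{Re}s\ge0$ are exactly $i\omega$, $\omega\in\pm\Omega$, and they are simple. Their residues $r_\omega$ satisfy $r_\omega/h\to i\omega$ as $h\to0$. For $b,c\in\pm\Omega$,*

$$
\Theta_h(b+c):=q_3+2q_2^2\,T_h(i(b+c))\to\Theta_0+i\beta(b+c).
$$

The poles are the zeros of $S_h$, which are read off from the product. For $\omega\in\Omega$ we have $r_\omega=-1/S_h'(i\omega)$ and $hS_h'(i\omega)\to S^0(i\omega)E_\omega'(0)=i/\omega$. For $\omega\in\Omega_2$ we have $T_h(i\omega)\to t_\omega$. Conjugation and $T_h(0)=1/2$ give the remaining cases.

Put $\mathcal N_\omega(z)=\sum_{a+b+c=\omega}\Theta_h(b+c)z_az_bz_c$. Fix $h$ so small that (a) and (b) hold and the field

$$
V^h_\omega=\lambda_\omega z_\omega+(r_\omega/h)\,\mathcal N_\omega(z)
$$

is within $\Delta_0/2$ of $V$ near $Z$.

*Step 4. The plant.* Let $(A_0,B_0,C)$ be a minimal real realization of $T_h$. Choose eigenvectors with $A_0v_\omega=i\omega v_\omega$ and $Cv_\omega=1$. Then $B_0=\sum_{\pm\Omega}r_\omega v_\omega+B_s$, where $B_s$ lies in the stable subspace $\mathcal E$ of $A_0$.

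Put $\lambda_{-\omega}=\lambda_\omega$ and $p_\omega=i\omega+\varepsilon^2h\lambda_\omega$. Define $A_\varepsilon$ by $A_\varepsilon v_\omega=p_\omega v_\omega$ and $A_\varepsilon=A_0$ on $\mathcal E$. Set

$$
B_\varepsilon=\sum_{\pm\Omega}\frac{r_\omega p_\omega}{i\omega}v_\omega+B_s,\qquad A=A_\varepsilon+B_\varepsilon C,\qquad B=\gamma_*B_\varepsilon .
$$

If $T$ is the transfer function of $(A_\varepsilon,B_\varepsilon,C)$, then $W=\gamma_*T/(1-T)$. At $\varepsilon=0$ the triple $(A,B,C)$ is a minimal realization of $\gamma_*G_h$. By continuity, for small $\varepsilon$ the matrix $A$ is Hurwitz, the plant is strictly minimum-phase, and $\gamma<\Gamma$.

The choice of $B_\varepsilon$ keeps $T(0)=1/2$, so $W(0)=\gamma_*$. By (7), the point $x_*=-A^{-1}Bu_*$ satisfies $Cx_*=y_*$.

Take $\Delta=\varepsilon^4$. While $x$ is near $x_*$, a continuous input with $u(0)>0$ and the given $\xi$ must equal $\sqrt{\xi-y^2}-\delta$, which is close to $u_*>0$. This gives local existence and uniqueness. By (9), $\tilde x=x-x_*$ obeys

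$$
\dot{\tilde x}=A_\varepsilon\tilde x+B_\varepsilon\varphi(C\tilde x)+O(\varepsilon^4). \tag{13}
$$

We bring (13) to its cubic normal form. For $b,c\in\pm\Omega$ let

$$
v_{bc}=q_2\,(i(b+c)-A_0)^{-1}B_0 .
$$

The inverse exists because $b+c$ is even, and $Cv_{bc}=q_2T_h(i(b+c))$. For $\omega=a+b+c$, let $v_{abc}$ solve

$$
(i\omega-A_0)v_{abc}=\Theta_h(b+c)(B_0-r_\omega v_\omega).
$$

If $\omega\notin\pm\Omega$, the term $r_\omega v_\omega$ is omitted. If $\omega\in\pm\Omega$, we take the solution in the spectral complement of $v_\omega$. The map

$$
\Psi(z)=\sum v_az_a+\sum v_{bc}z_bz_c+\sum v_{abc}z_az_bz_c
$$

is real. Comparing terms of degrees one, two and three gives

$$
D\Psi(z)\,\big(i\omega z_\omega+r_\omega\mathcal N_\omega(z)\big)_\omega=A_0\Psi(z)+B_0\varphi(C\Psi(z))+O(|z|^4). \tag{14}
$$

The substitution $\tilde x=\Psi(z)+\chi$, with $\chi\in\mathcal E$, is a local diffeomorphism independent of $\varepsilon$. For $z=O(\varepsilon)$ and $\chi=O(\varepsilon^3)$, the right side of (13) equals

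$$
A_0\Psi+B_0\varphi(C\Psi)+\varepsilon^2h\sum\lambda_\omega v_\omega z_\omega+A_0\chi+O(\varepsilon^4).
$$

By (14), in this region

$$
\dot z_\omega=i\omega z_\omega+\varepsilon^2h\lambda_\omega z_\omega+r_\omega\mathcal N_\omega(z)+O(\varepsilon^4),\qquad\dot\chi=A_0\chi+O(\varepsilon^4). \tag{15}
$$

Let $|\cdot|_0$ be a quadratic Lyapunov norm for $A_0$ on $\mathcal E$, and put

$$
X=\{x_*+\Psi(z)+\chi:\ z\in\varepsilon Z,\ |\chi|_0\le\varepsilon^3\},\qquad\rho_j(x)=|z_{\omega_j}|^2/\varepsilon^2 .
$$

For small $\varepsilon$, the second equation in (15) prevents exit through $|\chi|_0=\varepsilon^3$. In the first, substitute $z_\omega=\varepsilon e^{i\omega t}\hat z_\omega(\tau)$ with $\tau=h\varepsilon^2t$. This gives $d\hat z/d\tau=V^h(\hat z)+O(\varepsilon)$, which is within $\Delta_0$ of $V(\hat z)$.

By (T) and the rotation invariance of $Z$, the motion stays in $X$ for all time and satisfies (8) with $c_1=c_0h\varepsilon^2$. The interior of $X$ and the right inverse of $\rho$ are inherited from $Z$. ∎

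**Example 2.** We show that exact chaos occurs with $\xi\equiv g$ and $f=0$. Take Smale's solenoid diffeomorphism of the three-sphere [14]. It maps a solid torus into its interior and doubles the angle $\alpha\in\mathbb R/\mathbb Z$ of that torus. Embed its suspension in $(0,\infty)^l$. On a tubular neighbourhood $Q$, take a dissipative field $F$ that projects to the suspension field. Apply Theorem 3 with small $\eta$.

Let $\Sigma$ be the compact set of $x\in X$ for which $\rho(x)$ projects into the solid torus in the zero fibre. By (8), system (2) has a continuous return map $\mathcal R:\Sigma\to\Sigma$. Moreover $\alpha\circ\mathcal R=2\alpha+e$ for a small continuous real function $e$. Following Franks [15], put

$$
\alpha_\infty=\alpha+\sum_{j\ge0}2^{-j-1}\,e\circ\mathcal R^j .
$$

Then $\alpha_\infty\circ\mathcal R=2\alpha_\infty$. The right inverse of $\rho$ lifts the core circle of the torus to a loop in $\Sigma$. On this loop $\alpha_\infty$ has degree one, so it is onto.

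Thus angle doubling is a factor of $\mathcal R$, and $\mathcal R$ has topological entropy at least $\ln2$. In particular, no larger number can replace $\gamma_*$ in Theorem 2.

## 6. Time-varying tubes

Example 3 of [1] uses sinusoidal boundaries, so $\xi$ need not converge. We therefore compare two motions whose inputs lie in an interval $[m,M]$, where $0\le m<M$ and $m+\delta>0$. Put

$$
P=(m+\delta)(M+\delta),\qquad\gamma_\dagger=\frac{2\sqrt P}{m+M+\delta}. \tag{16}
$$

For $\delta=0$, the number $\gamma_\dagger^{-2}$ is the constant in Kantorovich's inequality. Part (a) below adapts the usual convexity proof of that inequality.

**Theorem 4.** *Let $f=0$.*

*(a) If $\gamma<\gamma_\dagger$, any two motions with inputs $u_\pm(t)\in[m,M]$ satisfy*

$$
\limsup|(u_++\delta)^2-(u_-+\delta)^2|\le\frac{\limsup|\xi_+-\xi_-|}{1-\gamma^2/\gamma_\dagger^2}.
$$

*In particular, $\xi_+-\xi_-\to0$ implies $u_+-u_-\to0$ and $x_+-x_-\to0$.*

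*(b) If $M-m\ge\delta$ and $\Gamma>\gamma_\dagger$, some plant with scalar output and $\gamma<\Gamma$ has two motions with inputs in $[m,M]$ such that $\xi_+\equiv\xi_-$ and $x_+-x_-\not\to0$.*

**Proof.** (a) Put $\sigma=(u_++u_-)/2$ and

$$
r=(u_++\delta)^2-(u_-+\delta)^2=2(\sigma+\delta)(u_+-u_-).
$$

We may assume that $\bar r=\limsup|r|>0$. With $v=Pr/(\bar r(\sigma+\delta))$, polarization gives

$$
|y_+|^2-|y_-|^2=\frac{\bar r}{4P}\Big(|w*(\sigma+v)|^2-|w*(\sigma-v)|^2\Big)+o(1).
$$

The convex function $\sigma+P/(\sigma+\delta)$ equals $m+M+\delta$ at both ends of $[m,M]$. Hence $\limsup|\sigma\pm v|\le m+M+\delta$. By (3),

$$
\limsup\big||y_+|^2-|y_-|^2\big|\le\bar r\,\gamma^2/\gamma_\dagger^2 .
$$

Since $r=\xi_+-\xi_--(|y_+|^2-|y_-|^2)$, the estimate follows.

(b) Fix $\gamma_0\in(\gamma_\dagger,\Gamma)$. For a $1$-periodic function $\sigma_0$, let

$$
\Lambda=\int_0^1\sigma_0\,dt\int_0^1\frac{dt}{\sigma_0+\delta}.
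$$

Since $M-m\ge\delta$, there is a step function with values in $\{m,M\}$ and mean $(m+M+\delta)/2$. For it $\Lambda=\gamma_\dagger^{-2}$. So there is a continuous $\sigma_0$ with values in $(m,M)$ and $\gamma_0^2\Lambda>1$. Choose $N\ge3$ with $\gamma_0^2\Lambda\cos^N(\pi/N)>1$.

Let $(A,B,C_0)$ be a minimal realization of $(1+s)^{-N}$. The plant with $C=\gamma C_0$ has peak gain $\gamma$. Let $x_\sigma$ be the periodic response to $\sigma(t)=\sigma_0(t/\tau)$. Integration by parts shows that $C_0x_\sigma\to\int_0^1\sigma_0\,dt$ uniformly as $\tau\to0$.

Consider the linear $\tau$-periodic system

$$
\dot\chi=A\chi+Bv,\qquad v=-\gamma^2\,\frac{(C_0x_\sigma)(C_0\chi)}{\sigma+\delta}. \tag{17}
$$

Its monodromy matrix differs from the identity by $\tau(A-\gamma^2\Lambda BC_0)+o(\tau)$. The matrix $A-\gamma_0^2\Lambda BC_0$ has the eigenvalue $-1+(\gamma_0^2\Lambda)^{1/N}e^{i\pi/N}$, whose real part is positive.

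Fix a small $\tau$. The spectral radius of the monodromy matrix is then above one at $\gamma=\gamma_0$ and below one at $\gamma=0$. At some $\gamma\in(0,\gamma_0)$ it equals one. For this $\gamma$, system (17) has a real bounded solution $\chi\not\to0$.

For small $\varepsilon>0$, the pairs $x_\pm=x_\sigma\pm\varepsilon\chi$, $u_\pm=\sigma\pm\varepsilon v$ are motions with inputs in $[m,M]$. By (17),

$$
\xi_+-\xi_-=4\varepsilon\big[\gamma^2(C_0x_\sigma)(C_0\chi)+(\sigma+\delta)v\big]=0 .\qquad∎
$$

**Example 3.** For $\delta=0$ and $M=9m$ we have $\gamma_*=1$ and $\gamma_\dagger=0.6$. So some plant with gain below $0.61$ settles whenever $\xi$ does, yet has two motions with the same time-varying $\xi$ whose difference does not tend to zero.

For $m=0$ and $0<\delta\le M$, the exact threshold is $2\sqrt{\delta/(M+\delta)}$. The parameter $\delta$, introduced in [1] to avoid division by zero, is what keeps this threshold positive.

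## 7. Conclusion

For single-input linear plants, the peak gain of the inner loop tells when regulating the merged variable of [1] is guaranteed to regulate the plant. Without disturbances, the exact bound for convergence is (6). The bound for moving tubes and nonnegative inputs is (16), and it is exact when $M-m\ge\delta$. The matrix inequalities of Remark 1 give a sufficient test for both.

Immediately above the first bound, a constant merged variable can conceal chaos and, approximately, any dissipative dynamics. The plants that show this have high order, and their oscillations are small. The best thresholds for plants of a fixed order, and the case of several inputs, are not determined here.
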